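# DISCRETE GREEDY WIRE-SIZING HAS A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy wire-sizing algorithm GWSA reduces the weighted Elmore delay of a routing tree by re-sizing one segment at a time. For continuous widths, Chu and Wong proved that it converges linearly to the optimum from any start. For discrete widths it can stop at a non-optimal solution. We ask for which sets of widths this defect disappears when the wires are cut into short segments. Suppose that all wires share the same electrical parameters and the same widths $w_0<\dots<w_q$, and let $f$ be the fringing capacitance expressed as a width. We show that the answer depends only on
$$\Gamma=\sum_{k=1}^{q}\frac{w_k-w_{k-1}}{w_k+w_{k-1}+f}.$$
The delay error of GWSA tends to zero with the segment length, on every tree and from every start, if and only if $\Gamma\le1$. For $f=0$, this holds for the widths $1,\dots,7$ and fails for $1,\dots,8$. Now fix the widths and $f$, and take $n$ segments of equal length. If $\Gamma<1$, GWSA stops after $O(\log n)$ iterations from any start, and a variant finds an exact optimum in $O(n)$ time. If $\Gamma\ge1$ and sinks may lie at internal nodes, GWSA can need $\Omega(n)$ iterations.

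## 1. INTRODUCTION

Wires account for much of the delay of a VLSI circuit, and choosing their widths is a standard way to reduce it. The basic problem is to minimize a weighted sum of the Elmore delays [7] to the sinks of a routing tree. Cong and Leung [5] proposed GWSA for this problem with a finite set of widths. Started from minimum and from maximum widths, it gives lower and upper bounds on the optimal solution, and dynamic programming closes the gap. Cong and He [4] extended the method to multiple sources and to variable segment divisions.

Chu and Wong [1] analyzed GWSA for continuous widths. They proved linear convergence to the optimum from every starting solution. This was later generalized to wider classes of continuous problems [3, 10]. About discrete widths, they noted that GWSA can miss the optimum, although its two bounds are usually close. We know of no theorem that explains this closeness. The best iteration bound we know for $n$ segments and $q+1$ widths is the $O(qn)$ implied by [5], and it needs the minimum or maximum start.

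One might blame the errors of discrete GWSA on coarse segmentation. For a single wire with one sink there is support for this view. Chu and Wong [2] showed that the problem is a convex quadratic program if the points where the width changes can move freely. For trees, Mo and Chu [8] used that program on each branch inside a dynamic program.

In this paper, we determine when fine segmentation makes the greedy algorithm itself sufficient on trees. We assume that all wires use one *library*. This consists of widths $w_0<\dots<w_q$, with resistance $r/w$ and capacitance $c(w+f)$ per unit length at width $w$, where $f\ge0$. Let $\sigma=w_q/w_0$, let $\ell$ be the largest segment length, and let $L$ be the largest source-to-sink length. Hidden constants depend only on the library. With $\Gamma$ as in the abstract, we prove the following.

| | Delay error at termination | Iterations (equal segment lengths) |
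|---|---|---|
| $\Gamma<1$ | at most $2\sigma^4rc\,\ell^2/(1-\Gamma)$ | at most $\log_{1/\Gamma}n+O(1)$ |
| $\Gamma=1$ | at most $2\sigma^4rc\,\ell L$ | can be $\Omega(n)$ |
| $\Gamma>1$ | need not tend to $0$ as $\ell\to0$ | can be $\Omega(n)$ |

The upper bounds hold for every start. Unlike the convergence ratio in [1], they do not involve the driver or the loads. The $\Omega(n)$ examples have sinks at internal nodes. For $\Gamma<1$ we also show that the two bounds of [5] differ only on a length $O(\ell)$ of each path.

The $k$-th term of $\Gamma$ is at most $\tanh(\frac12\ln(w_k/w_{k-1}))$. So every library with $\sigma\le e^2\approx7.39$ has $\Gamma<1$. For $f=0$, the widths $1,\dots,7$ give $\Gamma\approx0.955$, and the widths $1,\dots,8$ give $\Gamma\approx1.022$. Two widths always give $\Gamma<1$. With three widths far enough apart, GWSA can lose an arbitrarily large factor at every segmentation.

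We use the dominance property of [5] and the submodularity of the delay [12]. Submodularity already gives a polynomial exact algorithm through minimum cuts [11]. Our use of the slopes of switching functions is borrowed from bang-bang control [9], and the condition $\Gamma<1$ resembles Dobrushin's uniqueness condition [6]. The main new step is a reweighting of the delay difference between two solutions (Lemma 3), which reduces the tree to its paths with no loss in the threshold.

Section 2 presents the problem and the algorithm. Section 3 proves the upper bounds, and Section 4 gives the examples showing that the threshold is sharp.

## 2. THE DISCRETE PROBLEM AND THE ALGORITHM GWSA

Choose units with $r=c=1$. A *net* is a rooted tree of $n$ segments with driver resistance $R_D>0$. Sinks lie at all leaves and possibly at internal nodes. They have positive loads, and non-negative weights that sum to $1$. Segment $i$ has length $\ell_i$, and $\mu_i$ is the total weight of the sinks downstream of it. We write $i\prec j$ if $i$ is a proper ancestor of $j$. An *antichain* is a set of pairwise incomparable segments. All paths start at the source.

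A *solution* $x$ gives each segment a width $x_i\in\{w_0,\dots,w_q\}$, where $q\ge1$. Solutions are compared coordinatewise. Let
$$R_i(x)=R_D+\sum_{j\prec i}\frac{\mu_j\ell_j}{x_j},\qquad C_i(x)=\frac{f\ell_i}{2}+\sum_{j\succ i}\ell_j(x_j+f)+(\text{loads downstream of }i).$$
In the $\pi$-model, the weighted sink delay is
$$D(x)=R_D\,C_{\rm tot}(x)+\sum_i\frac{\mu_i\ell_i}{x_i}\Big(\frac{\ell_ix_i}{2}+C_i(x)\Big),$$
where $C_{\rm tot}$ is the total capacitance of wires and loads. Let $D^*$ be its minimum. As in Lemma 1 of [1], the terms that depend on $x_i$ are
$$\ell_ix_iR_i(x)+\mu_i\ell_iC_i(x)/x_i.\tag{1}$$
A width that minimizes (1) is a *best width* for $i$ at $x$. A solution is *locally optimal* if every segment has a best width.

**ALGORITHM GWSA:**

- **S1.** Choose any starting solution.
- **S2.** Visit the segments top-down. If the visited segment does not have a best width, give it one.
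- **S3.** Repeat S2 until it changes nothing.

An execution of S2 is an *iteration* and takes $O(n)$ time [1]. Every change lowers $D$, so GWSA stops, and its output is locally optimal.

For $1\le k\le q$, let
$$\theta_k=w_{k-1}w_k,\qquad d_k=w_k-w_{k-1},\qquad H_k=w_{k-1}+w_k+f,\qquad\gamma_k=d_k/H_k.$$
Then $\Gamma=\sum_k\gamma_k$. The *step* $(i,k)$, of *level* $k$, widens segment $i$ from $w_{k-1}$ to $w_k$. It adds capacitance $v_{ik}$ and removes weighted resistance $u_{ik}$, where
$$v_{ik}=\ell_id_k,\qquad u_{ik}=\mu_iv_{ik}/\theta_k.$$
Let $z_i(x)=\mu_iC_i(x)/R_i(x)$.

**Lemma 1** *The smallest best width for $i$ at $x$ is at most $w_{k-1}$ if and only if $z_i(x)\le\theta_k$. The largest is at least $w_k$ if and only if $z_i(x)\ge\theta_k$. Both are non-decreasing in $x$.*

**Proof:** By (1), the step $(i,k)$ changes $D$ by $v_{ik}R_i-u_{ik}C_i=v_{ik}R_i(1-z_i/\theta_k)$. The $\theta_k$ increase with $k$, and $z_i$ is non-decreasing in $x$. □

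The last assertion is the dominance property of [5].

For $x\le X$, let $E(x,X)$ be the set of steps $(i,k)$ with $x_i\le w_{k-1}$ and $w_k\le X_i$. For such a pair, write
$$U_i=R_i(x)-R_i(X),\qquad V_i=C_i(X)-C_i(x).$$
So $U_i$ is the sum of $u$ over the steps of $E(x,X)$ strictly above $i$, and $V_i$ is the sum of $v$ over those strictly below $i$. Changing $x$ into $X$ top-down gives
$$D(X)-D(x)=\sum_{(i,k)\in E(x,X)}\big(v_{ik}R_i(X)-u_{ik}C_i(x)\big).\tag{2}$$

For any two solutions $x$ and $X$, the ratio $\omega_i=C_i(x)/R_i(X)$ is at least the sum of $\omega_j$ over the children $j$ of $i$. Call the difference $m_i\ge0$ the *mass* of $i$. Then
$$\omega_i=\sum_{p\succeq i}m_p.\tag{3}$$
This identity turns sums over the tree into sums over paths.

## 3. CONVERGENCE ANALYSIS OF DISCRETE GWSA

We first bound the delay error (Theorem 1). We then prove convergence with ratio $\Gamma$ (Theorem 2) and deduce the run time (Theorem 3).

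For $\mu_i>0$, define the switching functions
$$\varphi_{ik}=R_i-\mu_iC_i/\theta_k,\qquad\chi_{ik}=C_i-\theta_kR_i/\mu_i.$$
Thus $\varphi_{ik}\ge0$ means $z_i\le\theta_k$, and $\chi_{ik}\ge0$ means $z_i\ge\theta_k$. In a set $F$ of steps, a step is *highest* if no step of $F$ of the same level lies above it. It is *lowest* if none lies below it.

**Lemma 2** *Let $y$ be a solution, let $F$ be a set of steps on segments with $\mu>0$, and let $(i,k)\in F$.*

*(a) If $\varphi(y)\ge0$ on $F$, then $\gamma_k\varphi_{ik}(y)\ge\sum u_{jk}$, summed over the non-highest $(j,k)\in F$ with $j\prec i$.*

*(b) If $\chi(y)\ge0$ on $F$, then $\gamma_k\chi_{ik}(y)\ge\sum v_{jk}$, summed over the non-lowest $(j,k)\in F$ with $j\succ i$.*

**Proof:** Every library width $w$ satisfies $(w-w_{k-1})(w-w_k)\ge0$. Hence
$$w+f+\theta_k/w\ge H_k.\tag{4}$$

(a) If $(i,k)$ is highest, the sum is empty. Otherwise let $(b,k)$ be the highest step above it. Since $\mu$ is non-increasing down the tree,
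$$R_i-R_b\ge\sum_{b\prec j\prec i}\frac{\mu_j\ell_j}{y_j},\qquad\mu_bC_b-\mu_iC_i\ge\sum_{b\prec j\prec i}\mu_j\ell_j(y_j+f).$$
By (4), $\varphi_{ik}-\varphi_{bk}\ge\sum_{b\prec j\prec i}u_{jk}/\gamma_k$. Now use $\varphi_{bk}\ge0$.

(b) We may assume that $(i,k)$ is not lowest. Let $B$ be the non-empty antichain of segments that carry the lowest level-$k$ steps below $i$. Let $I$ be the set of segments strictly between $i$ and some member of $B$. Then
$$C_i\ge\sum_{b\in B}C_b+\sum_{j\in I}\ell_j(y_j+f).$$
For $b\in B$ we have $R_b/\mu_b\ge R_i/\mu_i+\sum_{i\prec j\prec b}\ell_j/y_j$. Therefore
$$\sum_{b\in B}R_b/\mu_b\ge R_i/\mu_i+\sum_{j\in I}\ell_j/y_j.$$
By (4), $\chi_{ik}-\sum_{b\in B}\chi_{bk}\ge\sum_{j\in I}v_{jk}/\gamma_k$. Now use $\chi_{bk}\ge0$. □

Intuitively, pushing the level-$k$ width change by an amount $A_k$ away from its locally best position costs about $A_k^2/(2\gamma_k)$. Moves on the same path help each other, but they recover at most $(\sum_kA_k)^2/2$. The cost covers this gain for all $A_k$ exactly when $\Gamma\le1$. The next lemma makes this precise on a tree.

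Fix $x\le X$. Let $E=E(x,X)$ and $\omega_i=C_i(x)/R_i(X)$, with masses $m_p$. Let $\tilde u_{ik}=v_{ik}/\omega_i$. For a non-negative function $a$ on $E$, taken to be zero on other steps, put
$$A_p=\sum_k\sum_{i\preceq p}a_{ik},\qquad e_p=\sum_k\max_{i\preceq p}a_{ik},\qquad Q(a)=\frac12\sum_pm_p\Big[\frac{(A_p-2e_p)_+^2}{\Gamma}-A_p^2\Big].$$

**Lemma 3** *Let $y$ and $Y$ be solutions with $z_i(y)\le\theta_k\le z_i(Y)$ for all $(i,k)\in E$. Then*
$$D(X)-D(x)\ge Q(u)-\sum_E\omega_iu_{ik}\big(\varphi_{ik}(y)-\varphi_{ik}(x)\big),$$
$$D(x)-D(X)\ge Q(\tilde u)-\sum_E\tilde u_{ik}\big(\chi_{ik}(Y)-\chi_{ik}(X)\big).$$

**Proof:** The hypothesis implies $\mu_i>0$ on $E$. The term of (2) for $(i,k)$ is $\delta=C_i(x)(\tilde u_{ik}-u_{ik})$. It has the sign of $\tilde u_{ik}-u_{ik}$. Whichever sign this is,
$$\delta\ \ge\ \frac{u_{ik}}{\tilde u_{ik}}\,\delta\ =\ \omega_iu_{ik}\big(\varphi_{ik}(x)-U_i\big),$$
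$$-\delta\ \ge\ -\frac{\tilde u_{ik}}{u_{ik}}\,\delta\ =\ \tilde u_{ik}\big(\chi_{ik}(X)-V_i\big).$$
So it suffices to show
$$\sum_E\omega_iu_{ik}\big(\varphi_{ik}(y)-U_i\big)\ge Q(u),\qquad\sum_E\tilde u_{ik}\big(\chi_{ik}(Y)-V_i\big)\ge Q(\tilde u).$$

Let $a=u$ in the first sum and $a=\tilde u$ in the second. Expand $U_i$ and $V_i$, and bound $\varphi$ and $\chi$ by Lemma 2. Since $v=\omega\tilde u$, in both cases each resulting term is a product of two values of $a$ on comparable segments, times $\omega$ at the lower segment. Its coefficient is $-1$ or $1/\gamma_k$. Substitute (3) for this $\omega$, and consider the coefficient of a fixed $m_p$. It involves only steps on the path to $p$.

The negative terms are products of pairs of distinct steps on this path. Together they are at least $-A_p^2/2$.

For the positive terms, let $A^{(k)}$ and $e^{(k)}$ be the sum and the maximum of $a$ over the level-$k$ steps on the path. Discard the first of these steps if $a=u$, and the last if $a=\tilde u$. Every pair of the remaining steps occurs with coefficient $1/\gamma_k$. Their values have sum $S\ge A^{(k)}-e^{(k)}$, and the sum of their pair products is non-negative and at least $S(S-e^{(k)})/2$. So it is at least $(A^{(k)}-2e^{(k)})_+^2/2$. By the Cauchy–Schwarz inequality,
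$$\sum_k\frac{(A^{(k)}-2e^{(k)})_+^2}{2\gamma_k}\ge\frac{(A_p-2e_p)_+^2}{2\Gamma}.$$
This proves both inequalities. □

We need two bounds on the bracket in $Q$. They follow from $(A-2e)_+^2\ge A^2-4eA$ and from minimizing over $A$, the minimum being at $A=2e/(1-\Gamma)$ when $\Gamma<1$. For $\Gamma\le1$,
$$(A-2e)_+^2/\Gamma-A^2\ \ge\ -4e\min\{A,\ e/(1-\Gamma)\},\tag{5}$$
$$(A-2e)_+^2/\Gamma-A^2\ \ge\ (1/\Gamma-1)A^2-4eA/\Gamma.\tag{6}$$
Here and below, a fraction with denominator $1-\Gamma$ is read as $\infty$ when $\Gamma=1$.

**Theorem 1** *If $\Gamma\le1$, then every locally optimal solution $y$ of every net satisfies*
$$D(y)-D^*\le2\sigma^4\,\ell\,\min\Big\{L,\ \frac{\ell}{1-\Gamma}\Big\}.$$

**Proof:** Let $\tau=\ell\min\{L,\ell/(1-\Gamma)\}$ and $\beta=\sum_kd_k/\theta_k=1/w_0-1/w_q$.

First let $x\le X$ both be locally optimal. By Lemma 1, we can apply Lemma 3 with $x$ and $X$ themselves as its two reference solutions. The correction sums then vanish. Let $o$ range over the topmost segments where $x$ and $X$ differ. Only segments $p\succeq o$ contribute to $Q$. For $a=u$ they have $e_p\le\beta\mu_o\ell$ and $A_p\le\beta\mu_oL$. Also $\mu_o\omega_o=z_o(x)\le w_q^2$ and $\sum_o\mu_o\le1$. By (3) and (5),
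$$D(x)-D(X)\le2\beta^2\tau\sum_o\mu_o^2\omega_o\le2(\sigma-1)^2\tau.\tag{7}$$
Since $C_i(X)\le\sigma C_i(x)$, we have $\tilde u_{ik}/u_{ik}\le\sigma\theta_k/z_i(X)\le\sigma$ on $E$. So the same computation with $a=\tilde u$ gives
$$D(X)-D(x)\le2\sigma^2(\sigma-1)^2\tau.\tag{8}$$

Now let $X$ minimize $D$ among the solutions $\ge y$, and let $x$ minimize $D$ among the solutions $\le y$. By Lemma 1, the largest best width for $i$ at $X$ is at least $y_i$. It is therefore allowed in the minimization, so $X$ is locally optimal. Likewise $x$ is locally optimal.

The function $D$ is a sum of one-variable terms and non-negative multiples of terms $x_j/x_i$, so it is submodular. For an optimal $x^*$, this gives
$$D(y)+D^*\ge D(y\vee x^*)+D(y\wedge x^*)\ge D(X)+D(x).$$
Hence $D(y)-D^*\le(D(y)-D(X))+(D(y)-D(x))$. By (7) and (8), this is at most $2(1+\sigma^2)(\sigma-1)^2\tau\le2\sigma^4\tau$. □

For the rest of this section, assume $\Gamma<1$. We write $\asymp$ for equality up to factors that depend only on the library.

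Let $x^0$ and $X^0$ be the all-minimum and all-maximum solutions. Let $x_i^{t+1}$ be the smallest best width for $i$ at $x^t$, and let $X_i^{t+1}$ be the largest best width at $X^t$. By Lemma 1 and induction, the intervals $[x^t,X^t]$ are nested, and every best width at a solution in $[x^t,X^t]$ lies in $[x_i^{t+1},X_i^{t+1}]$. So every locally optimal solution lies in all these intervals. Also, from any start, GWSA stays in $[x^t,X^t]$ after its $t$-th iteration.

Call $i$ *undecided at time $t$* if $x_i^t\ne X_i^t$. A *cluster* consists of a topmost segment $o$ undecided at time 1 and all its descendants undecided at time 1. Segments in different clusters are incomparable. So on $[x^1,X^1]$, the delay is a constant plus one function for each cluster. On this interval, $R_i$ and $C_i$ for $i$ in a cluster depend only on the widths in that cluster.

Fix a cluster, with top segment $o$ and total length $L_o$.

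**Lemma 4** *For $i$ in the cluster and any solutions $x,X$, we have $\mu_i\asymp\mu_o$ and $C_i(x)/R_i(X)\asymp1/\mu_o$. Antichains in the cluster have size $O(1)$. In particular, $O(1)$ paths cover the cluster, and $L_o=O(L)$.*

**Proof:** For some $k$ we have $z_i(x^0)\le\theta_k\le z_i(X^0)$. Also $z_i(X^0)\le\sigma^2z_i(x^0)$. With $\omega_i=C_i(x)/R_i(X)$, the number $\mu_i\omega_i$ lies between $z_i(x^0)$ and $z_i(X^0)$. So $\mu_i\omega_i\asymp1$. Since $\mu_i\le\mu_o$ and $\omega_i\le\omega_o$, the first claim follows. The values of $\mu$ on an antichain sum to at most $\mu_o$, which gives the rest. □

For $t\ge1$, let $E^t$, $F^t$ and $G^t$ be the sets of steps of the cluster in $E(x^t,X^t)$, $E(x^t,x^{t+1})$ and $E(X^{t+1},X^t)$, respectively. For a set $F$ of steps, write $\|F\|=\sum_Fv_{ik}$. As in [1], we compare consecutive changes. Here the lower sequence contracts in resistance and the upper sequence contracts in capacitance.

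**Lemma 5** *For $t\ge1$, $\ \|F^t\|+\|G^t\|=O(\Gamma^tL_o+\ell)$.*

**Proof:** *Lower sequence.* Let $\rho_t$ be the largest sum of $u$ over the steps of $F^t$ on one path. Let $\omega=C(x^t)/R(x^t)$, and let $U,V$ refer to the pair $x^t\le x^{t+1}$.

A step $(j,k')\in F^t$ has $z_j(x^t)>\theta_{k'}$, so $v_{jk'}\le\omega_ju_{jk'}$. By (3), $V_i\le\omega_i(\rho_t-U_i)$ for every $i$ in the cluster. A step $(i,k)\in F^{t+1}$ has $z_i(x^t)\le\theta_k<z_i(x^{t+1})$. In particular $\mu_i\omega_i\le\theta_k$, and
$$0\le\varphi_{ik}(x^t)=\varphi_{ik}(x^{t+1})+U_i+\mu_iV_i/\theta_k\le\rho_t.$$
Apply Lemma 2(a) to the last level-$k$ step of $F^{t+1}$ on a path. It shows that the level-$k$ steps on that path, other than the first and last, have total $u$ at most $\gamma_k\rho_t$. Summing over $k$,
$$\rho_{t+1}\le\Gamma\rho_t+O(\mu_o\ell).$$
Since $\rho_1=O(\mu_oL_o)$, and $\|F^t\|=O(\rho_t/\mu_o)$ by Lemma 4, the bound on $\|F^t\|$ follows.

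*Upper sequence.* Now let $\omega=C(X^t)/R(X^t)$, and let $U,V$ refer to the pair $X^{t+1}\le X^t$. A step $(j,k')\in G^t$ has $z_j(X^t)<\theta_{k'}$, so $\omega_ju_{jk'}\le v_{jk'}$. A step $(i,k)\in G^{t+1}$ has $z_i(X^{t+1})<\theta_k\le z_i(X^t)$, so
$$0\le\chi_{ik}(X^t)=\chi_{ik}(X^{t+1})+V_i+\theta_kU_i/\mu_i\le V_i+\omega_iU_i.$$
Sum the right side over the highest level-$k$ steps of $G^{t+1}$, whose segments form an antichain. A step $(j,k')\in G^t$ below a member of this antichain contributes $v_{jk'}$. A step above some members contributes at most $\omega_ju_{jk'}\le v_{jk'}$, by (3). No step does both, so the sum is at most $\|G^t\|$.

By Lemma 2(b), the level-$k$ steps of $G^{t+1}$ that are neither highest nor lowest have total $v$ at most $\gamma_k\|G^t\|$. By Lemma 4, there are only $O(1)$ other steps. Hence
$$\|G^{t+1}\|\le\Gamma\|G^t\|+O(\ell).$$
Since $\|G^1\|=O(L_o)$, the lemma follows. □

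Small changes alone would still allow the two sequences to stay far apart. The next lemma excludes this.

**Lemma 6** *For $t\ge1$, $\ \|E^{t+1}\|=O(\|F^t\|+\|G^t\|+\ell)$.*

**Proof:** Apply Lemma 3 with $x=x^{t+1}$, $y=x^t$ and $Y=X^t$. Let $X$ equal $X^{t+1}$ on the cluster and $x^{t+1}$ elsewhere. Then $E=E^{t+1}$, and the hypothesis holds by Lemma 1.

For both $a=u$ and $a=\tilde u$, Lemma 4 gives $a_{ik}\asymp\mu_ov_{ik}$. Therefore
$$e_p=O(\mu_o\ell),\qquad\sum_pm_pA_p=\sum_E\omega_ia_{ik}\asymp\|E\|,\qquad\sum_{p\succeq o}m_p\asymp1/\mu_o.$$
By (6) and the Cauchy–Schwarz inequality,
$$Q(a)\ge\kappa\mu_o\|E\|^2-O(\mu_o\ell\|E\|),$$
where $\kappa>0$ depends only on the library.

On $E$ we also have $\varphi_{ik}(y)-\varphi_{ik}(x)=O(\mu_o\|F^t\|)$ and $\chi_{ik}(Y)-\chi_{ik}(X)=O(\|G^t\|)$. Adding the two inequalities of Lemma 3 gives
$$0\ge2\kappa\mu_o\|E\|^2-O\big(\mu_o\|E\|\,(\ell+\|F^t\|+\|G^t\|)\big),$$
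which is the claim. □

**Theorem 2** *Let $\Gamma<1$. After $t$ iterations from any start, the solution of GWSA differs from any optimal solution on a length $O(\Gamma^tL+\ell)$ of each path. Any two locally optimal solutions differ on a length $O(\ell)$ of each path.*

**Proof:** By Lemmas 5 and 6, the segments of a cluster that are undecided at time $t\ge2$ have total length
$$O(\Gamma^tL_o+\ell).\tag{9}$$
A path meets at most one cluster, and $L_o=O(L)$. The solutions being compared lie in $[x^t,X^t]$, so they differ only on undecided segments. This proves the first claim, which is trivial for $t\le1$. For the second claim, let $t\to\infty$. □

**Theorem 3** *Let $\Gamma<1$, and let all segments have the same length. Then GWSA stops within $\log_{1/\Gamma}n+O(1)$ iterations from any start. Moreover, an optimal solution can be found with $O(n)$ arithmetic operations.*

**Proof:** By (9), a cluster of $n_o$ segments has $O(\Gamma^tn_o+1)$ undecided segments at time $t$. So after $\lceil\log_{1/\Gamma}n_o\rceil+2$ iterations, it has only $O(1)$ possible assignments. Each change in the cluster lowers its part of $D$. An iteration that changes nothing in the cluster leaves it fixed forever. This proves the first claim.

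For the second, compute $x^1$, $X^1$, the clusters, and all $R_i$ and $C_i$ at both solutions, in $O(n)$ time. In each cluster, keep the undecided segments in a forest, each linked to its nearest undecided ancestor. Only these segments can change from time $t$ to time $t+1$. So a constant number of traversals of the forest gives their new widths, their new $R_i$ and $C_i$ at both solutions, and the next forest. This costs $O(\Gamma^tn_o+1)$, and reaching time $\lceil\log_{1/\Gamma}n_o\rceil+2$ costs $O(n_o)$ in total.

Finally, compare the $O(1)$ remaining assignments of the cluster, each in constant time by (2). Every optimal solution lies in all the intervals $[x^t,X^t]$, so the best assignments of the clusters together form an optimum. □

The constants in Theorem 3 come from counting assignments. They can be large, and we have not tried to optimize them.

## 4. WORST-CASE EXAMPLES

In this section, we show that the conditions on $\Gamma$ in Theorem 1 and in the iteration bound of Theorem 3 cannot be relaxed. We drop the requirement that the weights sum to $1$. This is harmless, because scaling the weights and $R_D$ together scales $D$ and leaves every $z_i$ unchanged.

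A *chain* is a path made of wires $P_q,\dots,P_1$, in this order from the source, with a sink at the end of each wire. The sink weights can be chosen so that $\mu_i=\nu_k$ on $P_k$, for any $\nu_q>\dots>\nu_1>0$. Let $x$ give each $P_k$ the width $w_{k-1}$, and let $X$ give it the width $w_k$.

In Theorems 4 and 5, $R_D$ and the last load both equal a large number $M$, and the other sinks of the chain have load $1$. With the lengths fixed, we will have $\nu_k\to\theta_k$ as $M\to\infty$. Then $z_i\to\theta_k$ on $P_k$, uniformly over all solutions and segmentations. So for large $M$, every best width on $P_k$ is $w_{k-1}$ or $w_k$.

**Theorem 4** *If $\Gamma>1$, there are a net and a number $\Delta>0$ with the following property. However the wires are cut into segments, GWSA started from minimum widths stops with delay at least $D^*+\Delta$. All sinks can be placed at leaves.*

**Proof:** Give $P_k$ length $1/H_k$. Under $x$, let $R^{(k)}$ be $R_D$ plus the weighted resistance above $P_k$. Let $C^{(k)}$ be the capacitance of $P_k$ and everything downstream of it. For $k=q,\dots,1$ in turn, set
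$$\nu_k=\theta_kR^{(k)}/C^{(k)}.$$
Both $R^{(k)}$ and $C^{(k)}$ are $M+O(1)$, so $\nu_k\to\theta_k$.

Every segment $i$ of $P_k$ has $R_i(x)\ge R^{(k)}$ and $C_i(x)<C^{(k)}$. Hence $z_i<\theta_k$ at every solution $\le x$, and $w_{k-1}$ is the only best width there. So GWSA reaches $x$ in one iteration and then stops.

The Elmore delay does not change when a uniform wire is subdivided. We may therefore compute $D(X)-D(x)$ from (2) with one segment per wire. The step on $P_k$ then has $v_k=\gamma_k$ and $u_k=\gamma_kR^{(k)}/C^{(k)}\to\gamma_k$. Moreover,
$$R_k(X)=R^{(k)}-\sum_{j>k}u_j,\qquad C_k(x)=C^{(k)}-\frac{w_{k-1}+f/2}{H_k}=C^{(k)}-\frac{1-\gamma_k}{2}.$$
It follows that
$$D(X)-D(x)=\sum_k\Big(\frac{u_k(1-\gamma_k)}{2}-\gamma_k\sum_{j>k}u_j\Big)\longrightarrow\frac{\Gamma-\Gamma^2}{2}<0.$$
Fix a large $M$ and let $\Delta=D(x)-D(X)$.

To have sinks only at leaves, move each internal sink to the end of a stub of length $1$. On a stub $z_i\to0$, so its only best width is $w_0$. Give the stubs this width in both $x$ and $X$. The proof is then unchanged. □

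The relative error in this construction is small. With three widely spaced widths, it can be arbitrarily large.

**Example.** Let $s\ge2$ and $f=0$, and take the widths $1,s^2,s^4$. Then $\theta_1=s^2$ and $\theta_2=s^6$. Take a chain with $R_D=1$ and both loads equal to $1$. Let $P_2$ have length $s^{-2}$ and $\nu_2=s^6/4$. Let $P_1$ have length $s^{-1}$ and $\nu_1=s^4/8$. For any segmentation,
$$z_i(x)<4\nu_2=\theta_2\ \text{ on }P_2,\qquad z_i(x)<\frac{2\nu_1}{1+s^2/4}<\theta_1\ \text{ on }P_1.$$
So GWSA started from minimum widths never exceeds $x$, and $P_1$ contributes at least $s^3/8$ to its delay. On the other hand,
$$D(X)=(s^2+s+2)+\tfrac14\big(\tfrac{s^2}2+s+2\big)+\tfrac s8\big(\tfrac s2+1\big)\le\tfrac52s^2.$$
GWSA therefore loses a factor of at least $s/20$.

**Theorem 5** *If $\Gamma\ge1$, then for every $N$ there is a net with $n=qN$ segments of unit length, and with sinks at internal nodes, on which GWSA started from minimum widths takes $\Omega(n)$ iterations.*

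**Proof:** Choose $g\ge0$ so that the numbers $h_k=H_k+g$ satisfy $\sum_kd_k/h_k=1$. Take a chain with $N$ unit segments in each wire. If $g>0$, add a load $g$ of weight zero at the lower end of every segment. For $k=q,\dots,1$, set $\nu_k=\theta_k(R_i(x)+1)/C_i(x)$, where $i$ is the first segment of $P_k$. Then $\varphi_{ik}(x)=-1$ on this segment, and $\nu_k\to\theta_k$.

Now let $i$ be the $a$-th segment of $P_k$, and let $x\le y\le X$. As $M\to\infty$,
$$\varphi_{ik}(y)\longrightarrow(a-1)h_k-1-T_i(y),\qquad\text{where }\ T_i(y)=\sum_{j\ne i}(y_j-x_j).\tag{10}$$
Indeed, under $x$, moving one segment down $P_k$ raises $\varphi_{ik}$ by $h_k\nu_k/\theta_k\to h_k$. A level-$k'$ step on another segment lowers it by an amount that tends to $d_{k'}$. Fix $M$ so that all errors in (10) are smaller than $1$.

Call a segment of $P_k$ *wide* if it has width $w_k$. By (10):

- (i) if $(a-1)h_k\le T_i(y)$, then $w_k$ is the only best width for $i$;
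- (ii) if $w_k$ is a best width for $i$, then $(a-1)h_k<T_i(y)+2$.

By Lemma 1, (ii) also holds for any $y\le X$ if $T_i$ is evaluated at $y\vee x$. This covers the first iteration.

We claim that some wire is entirely wide when GWSA stops. The final solution lies between $x$ and $X$. Suppose that each $P_k$ has a first segment that is not wide, at position $a_k$. Choose $k$ to minimize $(a_k-1)h_k$. The segment at position $a_k$ of $P_k$ has
$$T_i\ge\sum_j(a_j-1)d_j\ge(a_k-1)h_k\sum_jd_j/h_j=(a_k-1)h_k.$$
By (i), this contradicts local optimality.

Let $n_k$ be the position of the last wide segment of $P_k$, or $0$ if there is none. Let $Z=\max_kn_kh_k$. Initially $Z=0$, and by the claim $Z=\Omega(N)$ at the end. Consider one pass over $P_k$, and let $Z$ and the $n_j$ denote the values before it. If the pass widens a segment at position $a>n_k$, then at that moment
$$T_i\le(a-1)d_k+\sum_{j\ne k}n_jd_j\le(a-1)d_k+(1-d_k/h_k)Z.$$
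By (ii), $(a-1)h_k<Z+2h_k/(h_k-d_k)$. So each iteration raises $Z$ by $O(1)$, and $\Omega(N)$ iterations are needed. □

The logarithm in Theorem 3 is also necessary, for every library. Use the last construction with $g=0$ and only the wire $P_q$, and start from maximum widths. Statements (i) and (ii) still hold. If the first $b\ge1$ segments are wide before an iteration, then by (i) the first $1+\lfloor\gamma_q(b-1)\rfloor$ stay wide. By (ii), only $O(1)$ segments are wide at the end. So GWSA takes $\Omega(\log n)$ iterations.
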